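\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\barg}{\overline{g}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\solve}{\mathrm{SOLVE}}

\title{The least energy needed to solve nonlinear optimization\\ problems in variable precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that evaluating a function and its gradient to $b$ digits costs energy
$b^2$. We show that a nondegenerate, possibly nonconvex problem with Lipschitz
Hessian can be solved to $p$ digits of first-order optimality for the energy of
$(1+\sqrt{33})/2+o(1)\approx 3.37$ evaluations with $p$ digits, whatever its
dimension and conditioning. No method, deterministic or randomized, has a
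smaller constant in all dimensions. The proof determines, up to a constant
factor, the best accuracy attainable with any given sequence of precisions. We
also treat H\"older Hessians and all costs $b^\alpha$. The dimension matters
exactly when $\alpha\le 1$, and for $\alpha=1$ the constant above becomes
$(2+o(1))\log_2 n$ in dimension $n$. Finally, we answer a question on the
one-dimensional case asked by Brent in 1975.
\end{abstract}

\section{Motivation and objectives}

The energy used by an arithmetic unit grows roughly as the square of the number
of digits it handles. Gratton and Toint \cite{GT} therefore proposed a
trust-region method that selects the precision of each evaluation, and measured
its cost in equivalent full-precision evaluations. Their experiments show
large savings at moderate accuracy, smaller ones at high accuracy, and failures
on ill-conditioned problems. Their theory bounds the number of evaluations.
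It leaves open how much energy variable precision can save, and which method
saves the most.

We answer these questions in the limit of high accuracy. To see what is at
stake, let $p$ be the number of digits required. In high dimension, even a
well-conditioned convex quadratic needs order $p$ gradients \cite{NY}, so that
working with $p$ digits throughout costs order $p^3$. Letting the precision
follow a linearly decreasing gradient only gains a factor of about three. We
prove that the least energy is in fact
\[
\Big(\frac{1+\sqrt{33}}{2}+o(1)\Big)\,p^2
\]
for nondegenerate problems with Lipschitz Hessian and unrestricted dimension.

The closest earlier work is that of Brent \cite{Brent1,Brent2}, who introduced
the cost model used here for one equation in one unknown. He computed the
asymptotic cost of several methods, in units of one full-precision evaluation,
and asked whether the best of them could be improved. Our algorithm combines
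his geometrically increasing precisions with Jacobian-free inexact Newton steps
\cite{DES,KK} and with the binary cascade iterative refinement that
Kie{\l}basi\'nski \cite{Kiel} designed for linear systems. These ingredients
are known. Our main contribution is the proof that a suitable combination of
them is optimal among all methods, including the constant.

Multi-precision optimization algorithms are also studied in
\cite{Trophy,MO,BCMR}, and the energy of Newton's method in \cite{Leyffer}.
Van Dessel and Glineur \cite{VG} optimize the sequence of accuracies within a
given method. Paing and Jacot \cite{PJ} show that convex minimization costs a
constant number of accurate gradients when the cost grows exponentially in the
number of digits, at a sufficient rate. Their lower bound is that one accurate
evaluation is needed. With a polynomial cost, evaluations at all scales of
precision contribute to the leading term, and a sharp lower bound has to
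account for all of them and for their order.

Section~\ref{s:algo} describes the model and the algorithm,
Section~\ref{s:results} states and discusses the optimality results, and
Section~\ref{s:concl} gives their limits and some open questions. All proofs
are in the Appendix.

\section{Nonconvex Optimization with Cascaded Accuracy}\label{s:algo}

Let $f:\R^n\to\R$ have gradient $g$ and Hessian $H$. Norms are Euclidean and
logarithms are in base~2. Fix $\kappa\ge2$ and $\nu\in(0,1]$, and let $\calF_n$
be the class of functions satisfying the following conditions.
\begin{description}
\item[AS.1:] $\|H(x)\|\le\kappa$ and $\|H(x)-H(y)\|\le\kappa\|x-y\|^\nu$ for all $x$ and $y$.
\item[AS.2:] $f(x)\ge f(0)-\kappa$ for all $x$.
\item[AS.3:] If $\|g(x)\|\le1/\kappa$, then $H(x)$ is invertible and $\|H(x)^{-1}\|\le\kappa$.
\end{description}
AS.3 is a quantitative form of the nondegeneracy of critical points. It does
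not require convexity.

An \emph{evaluation with $b\ge1$ digits} at $x$ returns $\overline f$ and $\barg$ such that
\begin{equation}\label{oracle}
|\overline f-f(x)|\le2^{-b}\quad\text{and}\quad\|\barg-g(x)\|\le2^{-b},
\end{equation}
and it costs $b^\alpha$, where $\alpha>0$ is fixed. The energy model of
\cite{GT} is $\alpha=2$. Errors are absolute, as in \cite{Brent1} and in the
experiments of \cite{GT}. A fixed relative error on a gradient of size
$2^{-t}$ thus takes about $t$ digits, which reflects the cancellation that
occurs near a critical point.

A \emph{method} selects points and precisions adaptively, and returns a point
after finitely many evaluations. Its \emph{energy} is the total cost of these
evaluations. Other computations are exact and free. We allow real values of
$b$; rounding them up does not affect the asymptotic energies. The aim is to
return $x$ with $\|g(x)\|\le2^{-p}$.

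Define
\begin{equation}\label{consts}
\theta=\frac{\nu}{1+\nu}\quad\text{and}\quad\gamma=\frac{6\log(2\kappa)}{\theta}.
\end{equation}
Thus $\theta=\frac12$ for Lipschitz Hessians, and $\gamma$ is a number of guard
digits. Suppose that an approximate gradient $\barg$ at $x$ is available. For
$r\ge0$ and $y\ne0$ we approximate $H(x)y$ by
\begin{equation}\label{prod}
\Pi_r(y)=\frac{\|y\|}{h}\,(\barg^+-\barg),\qquad\text{where}\quad
b=\frac r\theta+\gamma,\quad h=2^{-(1-\theta)b},
\end{equation}
and $\barg^+$ is a gradient evaluated with $b$ digits at $x+hy/\|y\|$. We set
$\Pi_r(0)=0$. This product has about $r$ correct digits, however small $y$ is.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 2.1: Newton's method with cascaded accuracy (NCA)}
\begin{description}
\item[Step 0: Initialization.] A target $p\ge0$ and $\tau\in(0,\theta]$ are
given. Let $K\ge0$ be the least integer with $(1-\tau)^Kp\le1$. Set $x=0$ and
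$t=(1-\tau)^Kp$.
\item[Step 1: Global phase.] Evaluate $\barg$ at $x$ with $\gamma+3$ digits. If
$\|\barg\|>3\cdot2^{-\gamma-3}$, replace $x$ by $x-\barg/\kappa$ and repeat this step.
\item[Step 2: Termination.] If $t=p$, return $x$. Otherwise replace $t$ by $t/(1-\tau)$.
\item[Step 3: Newton step.] Evaluate $\barg$ at $x$ with $t+\gamma+3$ digits.
Replace $x$ by $x+\solve(\tau t,-\barg)$ and go to Step~2.
\end{description}
\textbf{Procedure $\solve(r,w)$.}
\begin{description}
\item[If $r\le1$:] starting from $y=0$, perform $\lceil2\kappa^4\rceil$ times the
update $y\leftarrow y+\kappa^{-2}\Pi_0\big(w-\Pi_0(y)\big)$, and return $y$.
\item[If $r>1$:] compute $y=\solve(r/2,w)$ and return
$y+\solve\big(r/2,\,w-\Pi_r(y)\big)$.
\end{description}}}
\end{center}

The precision is not monotone along a run. A linear solve uses one product
with $r$ digits, two with $r/2$, four with $r/4$, and so on. The algorithm
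makes order $p$ evaluations, but most of them use very few digits. Step~1 could
be replaced by any globally convergent method, such as that of \cite{GT}, run
to a fixed tolerance.

\section{The Least Energy}\label{s:results}

Let $E_n(p)$ be the infimum of the worst-case energy over the deterministic
methods that return $x$ with $\|g(x)\|\le2^{-p}$ for every $f\in\calF_n$ and
all answers satisfying \eqref{oracle}. Its asymptotic value in equivalent
full-precision evaluations lies between
\[
\underline C_n=\liminf_{p\to\infty}\frac{E_n(p)}{p^\alpha}
\quad\text{and}\quad
\overline C_n=\limsup_{p\to\infty}\frac{E_n(p)}{p^\alpha}.
\]
For $\alpha>1$, define
\begin{equation}\label{Cdef}
T=\frac{\theta^{-\alpha}}{1-2^{1-\alpha}}\quad\text{and}\quad
C=\min_{0<\tau\le\theta}\ \frac{1+T\tau^\alpha}{1-(1-\tau)^\alpha}.
\end{equation}
If $\alpha=2$, the minimizer is the positive root of $T\tau^2+\tau=1$, which is
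less than $\theta$, and
\[
C=\frac1\tau=\frac{1+\sqrt{1+8/\theta^2}}2 .
\]
For Lipschitz Hessians this is $(1+\sqrt{33})/2=3.3722\ldots$

\begin{theorem}\label{t:energy}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] If $\alpha>1$, then
$C-O(n^{1/\alpha-1})\le\underline C_n\le\overline C_n\le C$. With the minimizing
$\tau$ in \eqref{Cdef}, Algorithm NCA uses energy at most $(C+o(1))p^\alpha$,
uniformly in $n$.
\item[(ii)] If $\alpha=1$, then
$\theta^{-1}(\log n-\log\log n)-O(1)\le\underline C_n\le\overline C_n\le\theta^{-1}(\log n+3)$.
\item[(iii)] If $\alpha<1$, then $\underline C_n$ and $\overline C_n$ are both $\Theta(n^{1-\alpha})$.
\end{enumerate}
The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$ and
$\nu$. The lower bounds already hold for functions with
$\frac12I\preceq H(x)\preceq2I$ for all $x$.
\end{theorem}

Behind this theorem is a result that involves no cost function. Fix a threshold
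$\delta>0$. A \emph{schedule} is a finite sequence
$\beta=(\beta_1,\dots,\beta_N)$ of numbers larger than $\delta$. A method
\emph{follows $\beta$ at scale $\lambda$} if it makes $N$ evaluations with
$\lambda\beta_1,\dots,\lambda\beta_N$ digits, in this order, and otherwise only
evaluations with at most $\lambda\delta$ digits. The latter are unlimited in
number and may occur at any time. For $0\le j<k\le N+1$, set
\begin{equation}\label{Ddef}
P_{jk}=\max\big(\{\delta\}\cup\{\beta_i: j<i<k\}\big),\qquad
D_0=0,\qquad D_k=\min_{0\le j<k}\max\big[P_{jk},\,D_j+\theta P_{jk}\big],
\end{equation}
and let $D(\beta)=D_{N+1}$.

\begin{theorem}\label{t:law}
Let $\beta$ be a schedule of length $N$ and let $n\ge2N+2$. As
$\lambda\to\infty$, the least worst-case value of $\|g(x)\|$ over $\calF_n$
that a deterministic method following $\beta$ at scale $\lambda$ can achieve is
$\Theta\big(2^{-\lambda D(\beta)}\big)$, with constants independent of $\lambda$.
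\end{theorem}

The experiments of \cite{GT} simulate low precision by uniform random
perturbations. One might hope that such errors, or a randomized method, would
allow a smaller constant. They do not.

\begin{theorem}\label{t:random}
Let $\alpha>1$ and $0<c<C$. Suppose that the error in each evaluation is
$2^{-b}$ times an independent uniform vector in $[-n^{-1/2},n^{-1/2}]^{n+1}$.
There are a dimension $n$ and, for each large $p$, a distribution on $\calF_n$
with the following property. The probability that a randomized method uses
energy at most $cp^\alpha$ and returns $x$ with $\|g(x)\|\le2^{-p}$ tends to
zero as $p\to\infty$, uniformly over all methods.
\end{theorem}

These results have several consequences.
\begin{enumerate}
\item For $\alpha>1$, neither the conditioning nor nonconvexity affects the
leading term. For $\alpha=2$ they enter only a remainder $O(p\log p)$.
\item Quadratic convergence is not optimal. For $\alpha=2$ and $\nu=1$, the best
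choice multiplies the number of correct digits by $1/(1-\tau)\approx1.42$ at each
Newton step. Doubling them gives the constant $4$.
\item Function values do not lower the constant. The lower bounds allow them and
NCA does not use them.
\item Some regularity of the Hessian is needed. Since
$C\ge1/(1-(1-\theta)^\alpha)$ tends to infinity as $\nu\to0$, no dimension-free
constant exists if the Hessian is only assumed continuous and bounded, as in
\cite{GT}.
\end{enumerate}

We finally return to Brent's setting of a simple zero $x_*$ of a smooth function
of one variable, where the cost of finding a good starting point is neglected.
For $\alpha=1$, his best method is inverse quadratic interpolation, with constant
$2.8085\ldots$, and he asks whether any method has a smaller one
\cite[end of Section~5]{Brent1}. We know of no earlier answer. It is positive,
and again the gain comes from taking fewer digits than the order of convergence
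allows.

\begin{theorem}\label{t:brent}
Let $\alpha=1$, and let $g:\R\to\R$ be $C^3$ near a simple zero $x_*$. There is a
method that, from a good enough starting point, approximates $x_*$ within
$2^{-p}$ at cost at most $2.7934\,p$ for all large $p$.
\end{theorem}

\section{Conclusions and Perspectives}\label{s:concl}

When the cost of an evaluation grows faster than linearly in the number of
digits, solving a smooth nondegenerate problem costs only a fixed number of
evaluations at the final precision. We have identified this number and a method
that attains it.

The results are asymptotic and concern the worst case, and the hard function
depends on $p$. Our guard digits and innermost solver were chosen to keep the
proofs short, so the lower-order terms are large when $\kappa$ is. We make no
claim on performance in current hardware formats. We also count evaluations
only, as \cite{GT} does. The exact constants in small dimension, and for
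smoother functions, remain open. In particular, we do not claim that the
constant in Theorem~\ref{t:brent} is optimal.

\appendix
\section*{Appendix: Complexity Theory for Variable-Precision Methods}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

\subsection{The NCA algorithm}

For $t\ge0$, call $x$ a \emph{$t$-point} if $\|g(x)\|\le2^{-t-\gamma}$. Then AS.3
applies to $H=H(x)$. If $\barg$ has at least $b=r/\theta+\gamma$ digits, then
AS.1, \eqref{prod} and $h^\nu=2^{-b}/h=2^{-\theta b}$ give
\begin{equation}\label{proderr}
\|\Pi_r(y)-Hy\|\le(\kappa h^\nu+2^{1-b}/h)\|y\|\le\eta\,2^{-r}\|y\|,
\qquad\eta=(2\kappa)^{-5}.
\end{equation}
An \emph{$r$-solver} is a procedure that evaluates only products $\Pi_{r'}$ with
$r'\le r$ and that, whenever these satisfy \eqref{proderr}, maps each $w$ to
some $y$ with $\|Hy-w\|\le2^{-r-1}\|w\|$. Note that then
$\|y\|\le\frac32\kappa\|w\|$.

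\begin{lemma}\label{l:solve}
(a) Let $r=r'+r''$. Apply an $r'$-solver to $w$ to get $y'$, then an $r''$-solver
to $w-\Pi_r(y')$ to get $y''$, and return $y'+y''$. This procedure is an
$r$-solver.

(b) $\solve(r,\cdot)$ is an $r$-solver for every $r\ge0$.
\end{lemma}

\begin{proof}
All estimates are homogeneous in $w$, so we write them for $\|w\|=1$.

(a) Let $\zeta=\Pi_r(y')-Hy'$ and $w'=w-Hy'-\zeta$. By \eqref{proderr},
$\|\zeta\|\le2\kappa\eta2^{-r}\le2^{-r-3}$. The final residual is
$(Hy''-w')-\zeta$, and its norm is at most
\[
2^{-r''-1}\big(2^{-r'-1}+\|\zeta\|\big)+\|\zeta\|\le2^{-r-2}+2\|\zeta\|\le2^{-r-1}.
\]

(b) By (a), it suffices to treat $r\le1$. Let $z=w-Hy$ and $\tilde z=w-\Pi_0(y)$,
and suppose that $\|z\|\le1$, as holds initially. Then $\|y\|\le2\kappa$,
$\|\tilde z-z\|\le2\kappa\eta$ and $\|\tilde z\|\le2$. The next residual is
\[
z^+=(I-\kappa^{-2}H^2)z-\kappa^{-2}H^2(\tilde z-z)-\kappa^{-2}H\big(\Pi_0(\tilde z)-H\tilde z\big).
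\]
The spectrum of $\kappa^{-2}H^2$ lies in $[\kappa^{-4},1]$. Hence
\[
\|z^+\|\le(1-\kappa^{-4})\|z\|+3\kappa\eta\le(1-\kappa^{-4})\|z\|+\tfrac18\kappa^{-4}\le1.
\]
The last residual has norm at most $\frac18+\frac78\exp(-2)<\frac14$.
\end{proof}

\begin{lemma}\label{l:newton}
Let $x$ be an $s$-point and let $t=s+r$ with $0\le r\le\theta t$. Evaluate $\barg$
at $x$ with $t+\gamma+3$ digits, and apply an $r$-solver to $-\barg$ to get $y$.
Then $x+y$ is a $t$-point.
\end{lemma}

\begin{proof}
Since $r/\theta\le t$, every product satisfies \eqref{proderr}. We have
$\|\barg\|\le\frac982^{-s-\gamma}$, and so $\|y\|\le2\kappa2^{-s-\gamma}$. Moreover
$(1+\nu)s=s/(1-\theta)\ge t$ and $2^{-\nu\gamma}\le(2\kappa)^{-6}$. Therefore
\[
\|g(x+y)\|\le\|g(x)-\barg\|+\|\barg+Hy\|+\kappa\|y\|^{1+\nu}
\le\big(\tfrac18+\tfrac9{16}+4\kappa^32^{-\nu\gamma}\big)2^{-t-\gamma}\le2^{-t-\gamma}.\qedhere
\]
\end{proof}

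\begin{lemma}\label{l:upper}
NCA returns a $p$-point and never uses more than $p+\gamma+3$ digits. The upper
bounds of Theorem~\ref{t:energy} hold.
\end{lemma}

\begin{proof}
If Step~1 moves, then $\|\barg-g(x)\|\le\frac13\|\barg\|$, so that $f$ decreases by at
least $\|\barg\|^2/(6\kappa)$. By AS.2, Step~1 ends after a number of evaluations
bounded in terms of $\kappa$ and $\nu$. It ends at a $1$-point.
Lemmas~\ref{l:solve} and~\ref{l:newton} now give the first statement.

Let $\alpha>1$. The energy of $\solve(r,\cdot)$ is at most
\[
\sum_{j\ge0,\ 2^j<r}2^j\Big(\frac{r}{2^j\theta}+\gamma\Big)^\alpha+O(1+r).
\]
The $j$-th term is $O(2^{j(1-\alpha)}r^\alpha)$, so by dominated convergence this
is $(T+o(1))r^\alpha$ as $r\to\infty$. Step~3 thus costs at most
$(1+T\tau^\alpha+o(1))t^\alpha$, and $O(t^\alpha)$ for all $t>1$. Summing over
$t=(1-\tau)^kp>1$ gives $p^\alpha$ times the ratio in \eqref{Cdef}, plus
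$o(p^\alpha)$. No bound depends on $n$. For $\alpha=2$, expanding the squares
shows that the remainder is $O(p\log p)$.

Let $\alpha\le1$. Take $\tau=\theta$ and $J=\lceil\log n\rceil$. In each Newton
step with $r=\theta t\ge2\log n$, we stop the recursion at depth $J$, where
$r_0=2^{-J}r$ digits are required. We form once the matrix $\tilde H$ whose
columns are $\Pi_{r_0+\log n}$ applied to the coordinate vectors. Note that
$r_0+\log n\le r$. Then $\|\tilde H-H\|\le\eta2^{-r_0}$ and
$\|\tilde H^{-1}\|\le2\kappa$, so that $w\mapsto\tilde H^{-1}w$ is an $r_0$-solver
needing no further evaluation. Applying Lemma~\ref{l:solve}(a) on $J$ levels
gives an $r$-solver. Since $n\le2^J$, the Newton step costs at most
\[
\Big(1+\sum_{j=0}^J2^{j(1-\alpha)}\Big)t^\alpha+O_n(1).
\]
There are $O(\log p)$ steps, and hence
$\overline C_n\le\big(1+\sum_{j=0}^J2^{j(1-\alpha)}\big)/\big(1-(1-\theta)^\alpha\big)$.
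This is $(J+2)/\theta$ if $\alpha=1$, and $O(n^{1-\alpha})$ if $\alpha<1$.
\end{proof}

\subsection{Schedules}

Let $\Lambda(\beta)$ be the length of a shortest path from $0$ to $N+1$ when
each arc $j\to k$, $j<k$, has length $P_{jk}$. For the empty schedule,
$\Lambda=D=\delta$. The next lemma shows that every schedule decomposes in the way
required by Lemmas~\ref{l:solve}(a) and~\ref{l:newton}.

\begin{lemma}\label{l:split}
(a) If $\delta<r\le\Lambda(\beta)$, we can write $\beta=(\beta',\beta_i,\beta'')$
and $r=r'+r''$ with
\[
r\le\beta_i,\qquad0\le r'\le\Lambda(\beta'),\qquad0\le r''\le\Lambda(\beta'').
\]
(b) If $\delta<t\le D(\beta)$, we can write $\beta=(\beta',\beta_i,\beta'')$ and
$t=s+r$ with
\[
t\le\beta_i,\qquad0\le s\le D(\beta'),\qquad0\le r\le\theta\min[t,\Lambda(\beta'')].
\]
\end{lemma}

\begin{proof}
(a) Since $\delta<r\le\Lambda(\beta)\le P_{0,N+1}$, some $\beta_i$ is at least $r$.
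Paths through $i$ give $\Lambda(\beta)\le\Lambda(\beta')+\Lambda(\beta'')$.

(b) Write $D=D(\beta)$. Since $\delta<D\le P_{0,N+1}$, some $\beta_i$ is at least
$D$. Take the \emph{last} such $i$. Then $P=P_{i,N+1}<D$, and
$D\le\max[P,D_i+\theta P]$ forces $D\le D_i+\theta P$. Hence
\begin{equation}\label{unsat}
D_i\ge(1-\theta)D\ge(1-\theta)P.
\end{equation}
It follows that $P_{jk}\le D_i+\theta P_{jk}$ whenever $i\le j<k$. So if
$D_j\le D_i+\theta L$ for some $L\ge0$, then \eqref{Ddef} gives
$D_k\le D_i+\theta(L+P_{jk})$. Applying this along a shortest path from $i$ to
$N+1$ yields $D\le D_i+\theta\Lambda(\beta'')$. As $D_i=D(\beta')$, we may take
$s=\min[t,D_i]$. The bound $r\le\theta t$ follows from \eqref{unsat}.
\end{proof}

\begin{lemma}\label{l:attain}
Suppose that $\mu=\lambda-(\gamma+3)/\delta$ is positive. For
$0\le t\le\mu D(\beta)$, some method following $\beta$ at scale $\lambda$ returns a
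$t$-point for every $f\in\calF_n$.
\end{lemma}

\begin{proof}
We may raise the precision of any evaluation and insert unused ones. Note also
that $\mu b+\gamma+3\le\lambda b$ for all $b\ge\delta$.

We first show, by induction on the length of $\beta$, that an $r$-solver
following $\beta$ exists for $0\le r\le\theta\mu\Lambda(\beta)$. If
$r\le\theta\mu\delta$, then $\solve(r,\cdot)$ uses at most $\lambda\delta$ digits.
Otherwise apply Lemma~\ref{l:split}(a) to $r/(\theta\mu)$, and combine the solvers
for $\beta'$ and $\beta''$ by Lemma~\ref{l:solve}(a). The product between them
uses $r/\theta+\gamma\le\lambda\beta_i$ digits.

The lemma follows by a second induction. If $t\le\mu\delta$, use NCA with $p=t$.
Otherwise apply Lemma~\ref{l:split}(b) to $t/\mu$, and multiply the resulting
decomposition by $\mu$ to get $t=s+r$. Compute an $s$-point following $\beta'$,
evaluate there with $t+\gamma+3\le\lambda\beta_i$ digits, and apply
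Lemma~\ref{l:newton} with an $r$-solver following $\beta''$.
\end{proof}

\begin{lemma}\label{l:cost}
Let $W(\beta)=\sum_i\beta_i^\alpha$. For $\alpha\ge1$ there is a constant $M$,
depending only on $\alpha$ and $\theta$, such that for all $0\le t\le D(\beta)$,
\[
W(\beta)\ge Ct^\alpha-M\delta^{\alpha-1}t\quad(\alpha>1),\qquad
W(\beta)\ge\frac t\theta\log\frac t\delta-Mt\quad(\alpha=1).
\]
\end{lemma}

\begin{proof}
We first claim that, for $0\le r\le\Lambda(\beta)$ and $T_0=1/(1-2^{1-\alpha})$,
\begin{equation}\label{lincost}
W(\beta)\ge T_0(r^\alpha-\delta^{\alpha-1}r)\quad(\alpha>1),\qquad
W(\beta)\ge r\log(r/\delta)\quad(\alpha=1).
\end{equation}
In both cases the right-hand side $\psi(r)$ is convex, is nonpositive for
$r\le\delta$, and satisfies $\psi(r)=r^\alpha+2\psi(r/2)$. For $r>\delta$,
Lemma~\ref{l:split}(a) and induction on the length give
$W(\beta)\ge r^\alpha+\psi(r')+\psi(r'')\ge\psi(r)$.

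We prove the lemma by the same induction. Let $\alpha>1$ and
$M=\max[C,T_0/\theta]$. The bound is nonpositive if $t\le\delta$. Otherwise use
Lemma~\ref{l:split}(b), set $\tau=r/t\in[0,\theta]$, and apply \eqref{lincost} to
$\beta''$ and $r/\theta$. This gives
\[
W(\beta)\ge t^\alpha+\big(Cs^\alpha-M\delta^{\alpha-1}s\big)+\big(Tr^\alpha-M\delta^{\alpha-1}r\big)
=\big(1+C(1-\tau)^\alpha+T\tau^\alpha\big)t^\alpha-M\delta^{\alpha-1}t,
\]
and the coefficient of $t^\alpha$ is at least $C$ by \eqref{Cdef}.

Let $\alpha=1$ and $h_2(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$. Since $h_2$ is
continuous and $h_2(0)=0$, there is an $M\ge0$ with $h_2(\tau)/\theta\le1+M\tau$ on
$[0,1]$. The bound is again nonpositive if $t\le\delta$. Otherwise the same
splitting gives
\[
W(\beta)\ge t+\frac s\theta\log\frac s\delta-Ms+\frac r\theta\log\frac r\delta
=\frac t\theta\log\frac t\delta-Mt+t\Big(1+M\tau-\frac{h_2(\tau)}\theta\Big),
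\]
and the last term is nonnegative.
\end{proof}

\subsection{The hard functions}

Classical lower bounds reveal one new coordinate per evaluation \cite{NY}. We
do the same, but we couple each coordinate to \emph{all} earlier ones. Each
coupling is as strong as it can be while remaining invisible to the evaluations
made in between and respecting AS.1.

Let $V$ be a nonempty finite set of schedules that contains all prefixes of its
members, and let $o$ be an additional root. For $v\in V$, write $u\prec v$ if
$u=o$ or $u$ is a proper prefix of $v$. If $v=(\beta_1,\dots,\beta_{k-1})$ and
$u=(\beta_1,\dots,\beta_{j-1})$, with $j=0$ for $u=o$, set
\[
P_{uv}=P_{jk},\qquad\omega_{uv}=2^{-\lambda P_{uv}},\qquad\rho_{uv}=\omega_{uv}^{1-\theta}.
\]
We regard these quantities as symmetric in $u$ and $v$. With $D(o)=0$,
\eqref{Ddef} reads
\begin{equation}\label{Dtree}
D(v)=\min_{u\prec v}\max\big[P_{uv},\,D(u)+\theta P_{uv}\big].
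\end{equation}
The variable $X$ has one block $X_v\in\R^m$ for each $v\in V$, and $X_o=e$ is a
fixed unit vector of $\R^m$. Let $\Phi(y)=y/\sqrt{1+\|y\|^2}$ and
$\Psi(y,y')=\Phi(y)^T\Phi(y')$, and let $A\ge1$ bound $\Psi$ and its derivatives of
order at most three. For $0<a\le1/(4A|V|^2)$, define
\begin{equation}\label{hard}
\varphi(X)=\tfrac12\|X\|^2-a\sum_{u\prec v}\ell_{uv}(X),\qquad
\ell_{uv}(X)=\omega_{uv}\,\rho_{uv}\,\Psi\Big(\frac{X_u}{\rho_{uv}},\frac{X_v}{\rho_{uv}}\Big).
\end{equation}
We call $\ell_{uv}$ a \emph{link}. There are at most $|V|^2$ links, and
\begin{equation}\label{small}
|\ell_{uv}(X)|\le A\omega_{uv}\quad\text{and}\quad\|\nabla\ell_{uv}(X)\|\le A\omega_{uv}\quad\text{for all }X.
\end{equation}

\begin{lemma}\label{l:hard}
The function $\varphi$ satisfies AS.1--AS.3 and
$\frac12I\preceq\nabla^2\varphi\preceq2I$. Its minimizer has blocks $z_ve$, where
\begin{equation}\label{zbound}
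z_v\ge(a/4)^{k}\,2^{-\lambda D(v)}\quad\text{if $v$ has length $k-1$.}
\end{equation}
\end{lemma}

\begin{proof}
The Hessian of a link has norm at most $A\omega/\rho=A\omega^\theta\le A$. Since
$\nabla^2\Psi$ is bounded by $A$ and $A$-Lipschitz, it is $\nu$-H\"older with
constant $2A$. The Hessian of a link is therefore $\nu$-H\"older with constant
$2A\omega\rho^{-1-\nu}=2A$. The bound on $a$ now gives the bounds on
$\nabla^2\varphi$, AS.1 and AS.3. AS.2 holds because $\varphi(0)=0$ and
$\varphi\ge-\frac14$.

The minimizer is unique, and $\varphi$ is unchanged when the reflection
$y\mapsto2(e^Ty)e-y$ is applied to all blocks. So the minimizer has blocks
$z_ve$. Replacing every $z_v$ by $|z_v|$ does not increase $\varphi$, and hence
$z_v\ge0$. Set $z_o=1$ and $\phi(t)=t/\sqrt{1+t^2}$. Stationarity reads
\[
z_v=a\sum_{u\prec v\text{ or }v\prec u}\omega_{uv}\,\phi'(z_v/\rho_{uv})\,\phi(z_u/\rho_{uv}),
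\]
and all terms are nonnegative. We argue by induction on $k$. Let $u$ attain the
minimum in \eqref{Dtree}. If $z_v\ge\rho_{uv}$, then
$z_v\ge\omega_{uv}\ge2^{-\lambda D(v)}$. Otherwise
$\phi'(z_v/\rho_{uv})\ge2^{-3/2}$, and $\phi(t)\ge2^{-1/2}\min[1,t]$ gives
\[
z_v\ge\frac a4\min\big[\omega_{uv},\ \omega_{uv}^\theta z_u\big].
\]
The induction hypothesis and \eqref{Dtree} then yield \eqref{zbound}.
\end{proof}

From now on, call an evaluation \emph{expensive} if it uses more than
$\lambda\delta$ digits, and \emph{cheap} otherwise.

\begin{lemma}\label{l:resist}
For $n\ge2$ there is a $c_n>0$ with the following property. For all
$\delta,\lambda>0$ and every deterministic method, there are $f\in\calF_n$ with
$\frac12I\preceq H\preceq2I$ and answers satisfying \eqref{oracle} such that
\begin{itemize}
\item either the method makes at least $\lfloor n/2\rfloor$ expensive evaluations,
\item or its expensive evaluations use $\lambda\beta_1,\dots,\lambda\beta_N$
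digits, with $N<\lfloor n/2\rfloor$, and its output satisfies
$\|g(x)\|\ge c_n2^{-\lambda D(\beta)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $m=1$ and $a=1/(4An^2)$. Answer each cheap evaluation with the value and
gradient of $\frac12\|x\|^2$. Suppose that the $i$-th expensive evaluation is
requested at $x_i$ with $\lambda\beta_i$ digits. Choose a unit vector $q_i$
orthogonal to $x_1,\dots,x_i$ and $q_1,\dots,q_{i-1}$, and set
$v_i=(\beta_1,\dots,\beta_{i-1})$. Answer with the exact value and gradient of
\[
f_i(x)=\tfrac12\|x\|^2-a\sum_{k\le i}\ \sum_{u\prec v_k}\ell_{uv_k}(X),
\qquad X_{v_j}=q_j^Tx .
\]
This uses only quantities that are already known. Stop when the method
terminates or requests its $\lfloor n/2\rfloor$-th expensive evaluation. Let $N$
be the number of expensive evaluations answered, and let $x_{N+1}$ be the output
or the last point requested. Choose $q_{N+1}$ in the same way, which is possible
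because $2N+1<n$. Set $f=f_{N+1}$. Up to a rotation, $f$ is $\varphi$ plus half
the squared norm of the remaining coordinates, so $f\in\calF_n$.

We check that all answers are valid for $f$. For cheap evaluations this follows
from \eqref{small} and $\omega_{uv}\le2^{-\lambda\delta}$. (In particular, the
method cannot make cheap evaluations forever, since it must terminate on $f$.)
At $x_i$ we omitted the links $\ell_{uv_k}$ with $k>i$. If $u=v_j$ with $j\ge i$,
both arguments of the link vanish at $x_i$, and so do its value and gradient.
Otherwise $j<i<k$, so that $P_{uv_k}\ge\beta_i$. By \eqref{small}, these links
contribute at most $2^{-\lambda\beta_i}$ in total.

If the method has not terminated, answer its remaining evaluations exactly; the
first alternative holds. Otherwise let $x_*$ minimize $f$. Since
$q_{N+1}^Tx_{N+1}=0$, strong convexity and \eqref{zbound} give
\[
\|g(x_{N+1})\|\ge\tfrac12\|x_{N+1}-x_*\|\ge\tfrac12z_{v_{N+1}}\ge\tfrac12(a/4)^n\,2^{-\lambda D(\beta)}.\qedhere
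\]
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t:law}]
The upper bound is Lemma~\ref{l:attain} with $t=\mu D(\beta)$, because
$\lambda-\mu$ does not depend on $\lambda$. The lower bound is
Lemma~\ref{l:resist}, whose first alternative is excluded by $n\ge2N+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:energy}]
By Lemma~\ref{l:upper}, only the lower bounds remain. Apply
Lemma~\ref{l:resist}, with $\lambda=p$, to a method that guarantees
$\|g(x)\|\le2^{-p}$. In the first alternative its energy is at least
$\lfloor n/2\rfloor\delta^\alpha p^\alpha$. In the second it is at least
$W(\beta)p^\alpha$, and $D(\beta)\ge1+(\log c_n)/p$, which tends to $1$.

If $\alpha>1$, choose $\delta$ with $\lfloor n/2\rfloor\delta^\alpha=C$.
Lemma~\ref{l:cost} gives $\underline C_n\ge C-M\delta^{\alpha-1}$, which is (i).

If $\alpha=1$, choose $\delta$ with $\lfloor n/2\rfloor\delta=\theta^{-1}\log n$.
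Lemma~\ref{l:cost} gives
$\underline C_n\ge\min[\theta^{-1}\log n,\ \theta^{-1}\log(1/\delta)-M]$, which is (ii).

If $\alpha<1$, choose $\delta=1/n$. Taking $j=k-1$ in \eqref{Ddef} shows that
$D(\beta)\le(N+1)\delta\le\frac12$. So the second alternative is impossible for
large $p$, and $\underline C_n\ge\lfloor n/2\rfloor n^{-\alpha}$.
\end{proof}

For a randomized method the function must be drawn in advance. We therefore let
$V$ contain all the schedules the method might use, and hide the blocks by a
random rotation. Representing the unexplored part of each query by a Gaussian
vector is an idea used for quadratics in \cite{Chewi}.

\begin{proof}[Proof of Theorem~\ref{t:random}]
\emph{The distribution.} Choose $t\in(0,1)$ and then $\delta>0$ such that
\begin{equation}\label{choice}
(1+\delta)^\alpha c<Ct^\alpha-M\delta^{\alpha-1}t .
\end{equation}
Let $\lambda=p$. We stop the method, with output $0$, if it is about to exceed
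energy $cp^\alpha$. It then makes at most $cp^\alpha$ evaluations, of which at
most $\bar N=\lfloor c\delta^{-\alpha}\rfloor$ are expensive. If the $i$-th
expensive one uses $b$ digits, let $\beta_i$ be $b/p$ rounded up to a multiple of
$\delta^2$. The resulting schedule has $W(\beta)\le(1+\delta)^\alpha c$. By
Lemma~\ref{l:cost} and \eqref{choice}, it satisfies $D(\beta)<t$.

Let $V$ consist of all sequences of at most $\bar N$ multiples of $\delta^2$ in
$(\delta,c^{1/\alpha}+\delta^2]$. Set $m=(\bar N+1)|V|+1$ and $n=m|V|$. These do not
depend on $p$. Take $a=p^{-\alpha-1}$, which is allowed for large $p$, and
$f(x)=\varphi(Qx)$ with $Q$ a uniformly distributed orthogonal matrix. Let
$v_i=(\beta_1,\dots,\beta_{i-1})$, and let $V_i$ be the set of members of $V$
that have $v_i$ as a prefix, including $v_i$ itself. Thus
$V=V_1\supset V_2\supset\cdots$.

\emph{Modified answers.} The Jacobian of $\Phi$ at $y$ is
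$(1+\|y\|^2)^{-1/2}I$ plus a multiple of $yy^T$. Hence block $v$ of
$\nabla\varphi(X)$ has the form
\begin{equation}\label{block}
c_vX_v-a\sum_{u\prec v\text{ or }v\prec u}c_{uv}\,\omega_{uv}\,\Phi(X_u/\rho_{uv}),
\end{equation}
with scalars $c_v$ and $c_{uv}\in(0,1]$ that depend on $X$. At the $i$-th
expensive evaluation, let $X=Qx_i$. Obtain $Y_i$ from $\nabla\varphi(X)$ by
deleting from the sum in \eqref{block} the terms with $v\in V_{i+1}$ and
$u\notin V_i$. For such a term $u\prec v_i$, so that $P_{uv}\ge\beta_i$. Answer
with $(\varphi(X),Q^TY_i)$ plus the uniform noise. Answer cheap evaluations with
$(\frac12\|x\|^2,x)$ plus the noise.

In an evaluation with $b$ digits, this shifts the centre of the noise by
$O(a2^{-b})$, and so changes the conditional law of the answer by $O(a)$ in total
variation. The true and modified runs can therefore be coupled to agree except
with probability $O(ap^\alpha)=O(1/p)$. We analyse the modified run. If it has
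$N$ expensive evaluations, we denote its output by $x_{N+1}$.

\emph{What the method learns.} We shall construct independent standard Gaussian
vectors $G_1,G_2,\dots$ in $\R^n$. Let $S_i\subset\R^m$ be the span of all blocks of
$G_1,\dots,G_i$, and let
\[
\calK_i=\{X:\ X_v\in S_i\text{ for all }v\in V_{i+1}\},
\]
so that $\{0\}=\calK_0\subset\calK_1\subset\cdots$. Let $\calG_i$ be the information
consisting of the random seed of the method, all noise vectors,
$G_1,\dots,G_i$ and the restriction of $Q^T$ to $\calK_i$. We show by induction
that $\calG_i$ determines the run up to the choice of $x_{i+1}$ and its
precision, and that, given $\calG_i$, the matrix $Q^T$ is uniform among the
orthogonal extensions of its restriction to $\calK_i$. This holds for $i=0$,
because cheap answers do not involve $Q$.

Assume it for $i-1$, and condition on $\calG_{i-1}$. The component of $X=Qx_i$
orthogonal to $\calK_{i-1}$ has a known length. If this length is nonzero, its
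direction is uniform on the unit sphere of $\calK_{i-1}^\perp$. Multiply this
direction by an independent $\chi$ variable with $\dim\calK_{i-1}^\perp$ degrees
of freedom, and add an independent standard Gaussian vector of $\calK_{i-1}$.
Call the result $G_i$. If the length is zero, let $G_i$ be a fresh standard
Gaussian vector. In both cases $G_i$ is standard Gaussian, independent of
$\calG_{i-1}$, and $X\in\calK_{i-1}+\R G_i$. Hence
\begin{equation}\label{inS}
(Qx_i)_v\in S_i\quad\text{for all }v\in V_i .
\end{equation}
This also applies to the output. If $x_i$ is an evaluation point, then
\eqref{inS} and \eqref{block} show that both $X$ and $Y_i$ lie in $\calK_i$. Thus
the restriction of $Q^T$ to $\calK_i$ determines $X$ and the answer. In passing
from $\calG_{i-1}$ to $\calG_i$, we have revealed only independent randomness and,
successively, the images under $Q$ or $Q^T$ of known vectors. By invariance of
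Haar measure, each such step leaves $Q$ uniform among the orthogonal matrices
consistent with the images revealed. This completes the induction.

\emph{The final error.} Extend the sequence $G_i$ to length $\bar N+1$ with fresh
Gaussian vectors, and let $\Delta$ be the distance from $e$ to $S_{\bar N+1}$.
This subspace is spanned by $m-1$ independent Gaussian vectors. So $\Delta>0$
almost surely, and its law depends neither on $p$ nor on the method. Apply
\eqref{inS} with $i=N+1$ and $v=v_{N+1}=\beta$. Lemma~\ref{l:hard} and
$D(\beta)<t$ give
\[
\|g(x_{N+1})\|\ge\tfrac12z_\beta\,\Delta\ge\tfrac12\big(4p^{\alpha+1}\big)^{-\bar N-1}\,2^{-tp}\,\Delta .
\]
Since $t<1$, this exceeds $2^{-p}$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:brent}]
Let $\sigma=0.543689\ldots$ solve $\sigma+\sigma^2+\sigma^3=1$. Set $d_0=1$,
$d_k=\sigma^{k-1}/(2-\sigma^2)$ for $k\ge1$, and
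\[
\beta_1=1,\qquad\beta_2=1-d_1+d_2,\qquad\beta_3=d_1-d_2+d_3,\qquad\beta_k=3d_k\quad(k\ge4).
\]
Fix a large integer $K$. We compute $x_{K+3},\dots,x_1,x_0$, in this order, with
$|x_k-x_*|\approx2^{-d_kp}$. Here $\approx$ and $\lesssim$ hide powers of $p$ whose
exponents depend only on $K$, and $p$ is large. It suffices to obtain the upper
bound: if an approximation has error at most $p^j2^{-d_kp}$, we shift it by twice
that amount. The first three points are obtained in this way from the discrete
Newton method, at cost $(4+o(1))d_{K+1}p$ \cite[Section~3]{Brent1}.

For $k\ge1$, evaluate $g(x_k)$ once, with $\beta_kp$ digits, and call the result
$y_k$. Since $\beta_k>d_k$, we have $|y_k|\approx2^{-d_kp}$. For $k\le K$, compute
$x_k$, before its shift, by inverse quadratic interpolation:
\[
\sum_{i=k+1}^{k+3}L_ix_i,\qquad L_i=\prod_{j\in\{k+1,k+2,k+3\}\setminus\{i\}}\frac{y_j}{y_j-y_i}.
\]
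The local inverse $g^{-1}$ is $C^3$, and $x_i=g^{-1}(y_i)+O(2^{-\beta_ip})$. So the error
is
\[
O\Big(|y_{k+1}y_{k+2}y_{k+3}|+\sum_i|L_i|\,2^{-\beta_ip}\Big).
\]
As the $d_i$ decrease strictly, $|L_{k+1}|=O(1)$,
$|L_{k+2}|=O(|y_{k+1}/y_{k+2}|)$ and $|L_{k+3}|=O(|y_{k+1}y_{k+2}|/y_{k+3}^2)$. The
error is therefore $\lesssim2^{-d_kp}$ provided that
\begin{gather*}
d_{k+1}+d_{k+2}+d_{k+3}\ge d_k,\qquad\beta_{k+1}\ge d_k,\\
\beta_{k+2}\ge d_k-d_{k+1}+d_{k+2},\qquad\beta_{k+3}\ge d_k-d_{k+1}-d_{k+2}+2d_{k+3}.
\end{gather*}
For $k=0$, the first condition holds because $d_1+d_2+d_3=d_1/\sigma>1.07$. The
other three are equalities, the last because $2d_1-d_3=1$. For $k\ge1$, the first
and last conditions are equalities. The third asks that
$\beta_{k+2}/d_{k+2}\ge\sigma^{-2}-\sigma^{-1}+1=2.54\ldots$, which is an equality for
$k=1$ and holds for $k\ge2$. The second asks that
$\beta_{k+1}/d_{k+1}\ge1/\sigma=1.83\ldots$, which holds because $\beta_2/d_2>2.2$ and
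the later ratios exceed $2.5$.

Thus $|x_0-x_*|\lesssim2^{-p}$, and replacing $p$ by $p+O(\log p)$ removes the
power of $p$. The cost divided by $p$ is at most
\[
\sum_{k\ge1}\beta_k+4d_{K+1}+o(1),\qquad\text{where}\quad
\sum_{k\ge1}\beta_k=2+\frac{\sigma^2(1+2\sigma)}{(1-\sigma)(2-\sigma^2)}=2.79335\ldots
\]
Taking $K$ large enough completes the proof.
\end{proof}

\end{document}
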